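# An augmented Lagrangian method with convergent multipliers under quasinormality for subanalytic semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonlinear semidefinite programming, the multiplier estimates of the safeguarded augmented Lagrangian method are known to be bounded along subsequences that converge to a feasible quasinormal point. They need not converge: we give a polynomial problem satisfying Robinson's condition on which they oscillate forever. We modify the method by requiring descent in the subproblems and by adjusting the safeguards, tolerances and penalty factor once the penalty parameter exceeds a threshold. For continuously differentiable subanalytic data, almost every initial multiplier and bounded primal iterates, we prove that the resulting dual sequence either converges or tends to infinity in norm. Quasinormality at a single feasible accumulation point therefore implies convergence of the whole dual sequence. A local error bound or an exact penalty at that point also suffices. We do not assume convexity, uniqueness of multipliers or any second-order condition.

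**Key words:** Nonlinear Semidefinite Programming, Augmented Lagrangian Methods, Quasinormality, Dual Convergence, Subanalytic Functions

**AMS subject classifications:** 90C30, 90C22, 65K05, 32B20.

## 1 Introduction

Safeguarded augmented Lagrangian methods are a standard tool in nonlinear programming (NLP) [9] and in nonlinear semidefinite programming (NSDP) [4]. Each iteration produces a primal point and a multiplier estimate. These estimates are used in stopping tests and in sensitivity analysis, so their asymptotic behavior matters, particularly on degenerate problems.

Under weak constraint qualifications, the global theory provides boundedness. In NLP this was proved under quasinormality in [1] and under relaxed quasinormality in [3]. Santos [22] introduced spectral versions of both conditions for NSDP. By Theorems 4 and 9 of that paper, if either condition holds at a feasible accumulation point, the corresponding dual subsequence is bounded and its accumulation points are Lagrange multipliers.

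There is little room to weaken the constraint qualification. For NLP with locally Lipschitz derivatives, Andreani, Haeser, Prado and Secchin [2] showed that relaxed quasinormality is equivalent to the local error bound, and that this is the weakest constraint qualification ensuring boundedness. Kanzow and Krüger [16] extended the boundedness result to composite objectives.

Convergence of the dual sequence is known under assumptions of a different kind. It holds for convex problems [21], and locally under second-order sufficient conditions [14, 17, 23]. It also follows from the Kurdyka–Łojasiewicz inequality when the constraint Jacobian is surjective [11, 20], in which case the multiplier is unique. Quasinormality implies none of these assumptions.

In this work we pass from boundedness of a dual subsequence to convergence of the whole dual sequence, without strengthening the constraint qualification. This is impossible for the method of [22] as it stands (Example 1), so we change its parameter rules. We also assume that the data are subanalytic and that the primal iterates are bounded.

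**Main Contributions.**

- We study the possible limits of the multiplier estimates when the penalty parameter $\rho$ tends to infinity, the subproblem error is $o(1/\rho)$, and the primal iterates stay in a ball. For almost every limit of the safeguarded multipliers, there are only finitely many (Theorem 1).
- We propose a method whose dual sequence, for almost every initial multiplier, either converges or tends to infinity in norm. It converges if one feasible accumulation point satisfies quasinormality, relaxed quasinormality or a local error bound, or admits an exact penalty (Theorem 3).
- If the tolerances decrease R-linearly, so does the dual error, except possibly when the limit is the initial multiplier itself.
- We show by examples that none of our changes to the method can simply be dropped, and that exceptional initial multipliers exist.

Section 2 collects preliminaries. Section 3 studies limits of multiplier estimates, and Section 4 presents the method and the main theorem. Section 5 contains the examples and Section 6 concludes.

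## 2 Preliminaries

### 2.1 Notations

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad H(x)=0,\quad G(x)\preceq 0, \tag{NSDP}$$

where $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb S^\ell$ and $G:\mathbb R^n\to\mathbb S^m$ are continuously differentiable. Its feasible set is $\mathcal F$. We equip $\mathbb Y:=\mathbb S^\ell\times\mathbb S^m$ with the Frobenius inner product and set

$$F:=(H,G),\qquad \mathcal K:=\{0\}\times\mathbb S^m_-,\qquad \mathcal K^\circ=\mathbb S^\ell\times\mathbb S^m_+ .$$

The projection onto $\mathcal K^\circ$ is $\Pi(A_1,A_2)=(A_1,[A_2]_+)$. The residual $R(x):=\Pi(F(x))$ satisfies $\|R(x)\|=\operatorname{dist}(F(x),\mathcal K)$.

A point $\bar x\in\mathcal F$ is a *KKT point* with *Lagrange multiplier* $Y=(\Lambda,\Omega)\in\mathcal K^\circ$ if $\nabla f(\bar x)+DF(\bar x)^*Y=0$ and $\langle Y,F(\bar x)\rangle=0$.

For $Z\in\mathbb Y$ and $\rho>0$, the multiplier estimate and the augmented Lagrangian are

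$$Y_\rho(x,Z):=\Pi(Z+\rho F(x)),\qquad \mathcal L_\rho(x,Z):=f(x)+\frac{\|Y_\rho(x,Z)\|^2-\|Z\|^2}{2\rho}.$$

This function differs from the one in [22] by a term independent of $x$.

Write $Y=Y_\rho(x,Z)$ and $W=(Y-Z)/\rho$. Moreau's decomposition gives

$$Y\in\mathcal K^\circ,\qquad F(x)-W\in\mathcal K,\qquad\langle Y,F(x)-W\rangle=0. \tag{1}$$

Completing squares, we obtain

$$\mathcal L_\rho(x,Z)-f(x)=\min_{F(x)-W'\in\mathcal K}\Big\{\langle Z,W'\rangle+\frac\rho2\|W'\|^2\Big\}=\max_{Y'\in\mathcal K^\circ}\Big\{\langle Y',F(x)\rangle-\frac{\|Y'-Z\|^2}{2\rho}\Big\}, \tag{2}$$

with the extrema attained at $W$ and $Y$. The function $\mathcal L$ is continuously differentiable in $(x,Z,\rho)$, and

$$\nabla_x\mathcal L=\nabla f(x)+DF(x)^*Y,\qquad\nabla_Z\mathcal L=W,\qquad\partial_\rho\mathcal L=\tfrac12\|W\|^2. \tag{3}$$

The letter $C$ denotes positive constants that may change from line to line.

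### 2.2 Constraint qualifications and bounded multipliers

We first restate Definitions 3 and 7 of [22].

**Definition 1.** Let $\bar x\in\mathcal F$. Consider a nonzero $(\Lambda,\Omega)\in\mathcal K^\circ$ with $DF(\bar x)^*(\Lambda,\Omega)=0$, a sequence $x^k\to\bar x$, and orthogonal matrices $V_k\to V$ and $U_k\to U$. Suppose that $V_k,V,U_k,U$ diagonalize $H(x^k),\Lambda,G(x^k),\Omega$, respectively. Let $a^k\in\mathbb R^{\ell+m}$ list the eigenvalues of $H(x^k)$ and $[G(x^k)]_+$, and let $a$ list those of $\Lambda$ and $\Omega$, in the orders given by these matrices.

(i) *Quasinormality* holds at $\bar x$ if there are no such objects with $a_i^ka_i>0$ for all $k$ whenever $a_i\ne0$.

(ii) *Relaxed quasinormality* holds at $\bar x$ if there are none that satisfy, in addition, $a^k_j=o(|a^k_i|)$ whenever $a_j=0\neq a_i$.

A *local error bound* holds at $\bar x\in\mathcal F$ if $\operatorname{dist}(x,\mathcal F)\le c\|R(x)\|$ near $\bar x$ for some $c>0$. We say that (NSDP) *admits an exact penalty* at $\bar x\in\mathcal F$ if $\bar x$ is a local minimizer of $f+c\|R\|$ for some $c>0$. This last property concerns only the given objective $f$.

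The next lemma follows the arguments of [22] and, for the error bound, the NLP result of [2]. We include the proof to show that it does not depend on how the parameters are updated.

**Lemma 1.** *Let $x^k\to\bar x\in\mathcal F$ and $\rho_k>0$, and let $\{\bar Y^k\}$ and $\{\nabla_x\mathcal L_{\rho_k}(x^k,\bar Y^k)\}$ be bounded. If quasinormality, relaxed quasinormality or a local error bound holds at $\bar x$, then the sequence $Y^k:=Y_{\rho_k}(x^k,\bar Y^k)$ is bounded.*

*Proof.* Suppose that $\|Y^k\|\to\infty$ along a subsequence. Since $\|Y^k-\rho_kR(x^k)\|\le\|\bar Y^k\|$, we have $\rho_k\|R(x^k)\|\to\infty$, while $\rho_kDF(x^k)^*R(x^k)$ is bounded by (3). Along a further subsequence,

$$N^k:=R(x^k)/\|R(x^k)\|\to(\Lambda,\Omega)\neq0,\qquad DF(\bar x)^*(\Lambda,\Omega)=0.$$

We may assume that orthogonal matrices diagonalizing $H(x^k)$ and $G(x^k)$ converge. Their limits diagonalize $\Lambda$ and $\Omega$, and $a^k/\|R(x^k)\|\to a$. Thus both conditions of Definition 1 fail.

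Let $y^k$ be a nearest point of $\mathcal F$ to $x^k$. Then

$$\|R(x^k)\|=\langle N^k,F(x^k)\rangle\le\langle N^k,F(x^k)-F(y^k)\rangle=o(\|x^k-y^k\|),$$

so the error bound fails as well. □

### 2.3 Subanalytic data

From now on we make the following assumption. It covers real analytic data and continuously differentiable semialgebraic data.

**Assumption A.** The mappings $f$, $H$ and $G$ are continuously differentiable and subanalytic.

We call a set or mapping *definable* if it is globally subanalytic. The projection $\Pi$ is semialgebraic. Hence, for every closed ball $B$, the mappings $\mathcal L$, $\nabla_x\mathcal L$ and $Y_\rho$ are definable in $(x,Z,\rho)\in B\times\mathbb Y\times(0,\infty)$.

We use the following standard facts; see [12, 13] for (D1)–(D4) and [10] for (D5).

- **(D1)** Sets and mappings described by first-order formulas in definable objects are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set with empty interior has Lebesgue measure zero.
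- **(D2)** A definable set-valued mapping with nonempty values has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.
- **(D3)** A definable $g:(0,1)\to\mathbb R$ is $C^1$, and either constant or strictly monotone, on some interval $(0,t_0)$. If $g$ is bounded, then $tg'(t)\to0$ as $t\downarrow0$. If $g(t)\to0$, then $g(t)=O(t^\eta)$ for some $\eta>0$.
- **(D4)** A definable mapping on a set with nonempty interior is $C^1$ on some open ball. Given finitely many definable real functions on $J\times(0,1)$, where $J$ is an open interval, there is an open rectangle $I\times(0,t_0)\subset J\times(0,1)$ on which they are $C^1$ and each of their first partial derivatives has constant sign, possibly zero.
- **(D5)** If $\Phi$ is $C^1$ and subanalytic and $\Phi(\bar x)=0$, then $|\Phi|^\vartheta\le C\|\nabla\Phi\|$ near $\bar x$ for some $\vartheta\in(0,1)$.

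The rectangle in (D4) is taken inside the lowest cell over an open interval in a cylindrical $C^1$ cell decomposition. The decomposition is adapted first to the functions and then to the signs of their derivatives.

## 3 Limits of multiplier estimates for NSDP

Given a sequence $(x^k,\bar Y^k,\rho_k)$, we write

$$Y^k:=Y_{\rho_k}(x^k,\bar Y^k),\qquad d_k:=\|Y^k-\bar Y^k\|,\qquad v_k:=\mathcal L_{\rho_k}(x^k,\bar Y^k).$$

**Definition 2.** The sequence $(x^k,\bar Y^k,\rho_k)$ is *accurate* if $\{x^k\}$ and $\{\bar Y^k\}$ are bounded, $\rho_k\to\infty$, and $\rho_k\nabla_x\mathcal L_{\rho_k}(x^k,\bar Y^k)\to0$.

Along an accurate sequence, the size $d_k$ of the multiplier correction is controlled by the values $v_k$. We prove this by differentiating along a definable curve, a technique familiar from [19] and from the study of central paths [15].

**Lemma 2.** *Let $(x^k,\bar Y^k,\rho_k)$ be accurate, let $v\in\mathbb R$, and set $h_k:=\rho_k(v-v_k)$.*

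*(a) If $\limsup v_k\le v$, then $d_k^2\le3(1+h_k)$ for all large $k$.*

*(b) If $v_k\to v$ and $\{d_k\}$ is bounded, then $h_k-\frac12d_k^2\to0$.*

*Proof.* Suppose that (a) or (b) fails. Along a subsequence, $(d,h)=(d_k,h_k)$ then satisfies, respectively,

$$d^2>3(1+h),\qquad\text{or}\qquad d\le M\ \text{ and }\ |h-\tfrac12d^2|\ge\epsilon, \tag{4}$$

for fixed $M,\epsilon>0$.

The values $v_k$ are bounded below, so we may assume that $(x^k,\bar Y^k,v_k)\to(\bar x,Z,v')$ with $v'\le v$. In case (a), replacing $v$ by $v'$ does not increase $h_k$ and therefore preserves (4). Hence we may assume $v'=v$ in both cases.

Let $B$ be a closed ball containing $\{x^k\}$. Consider the set of all $(x,Z',t,w)$ such that

$$x\in B,\qquad t>0,\qquad w=\mathcal L_{1/t}(x,Z'),\qquad\|\nabla_x\mathcal L_{1/t}(x,Z')\|\le t,$$

and such that $d:=\|Y_{1/t}(x,Z')-Z'\|$ and $h:=(v-w)/t$ satisfy the relevant condition in (4). This set is definable, and its closure contains $(\bar x,Z,0,v)$.

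By (D2), a definable curve in the set converges to this point. By (D3), we may use the coordinate $t$ as its parameter, and then $t\dot x(t)\to0$ and $t\dot Z'(t)\to0$. Formula (3) gives

$$\dot w=\langle\nabla_x\mathcal L,\dot x\rangle+t\langle Y_{1/t}(x,Z')-Z',\dot Z'\rangle-\tfrac12d^2=-\tfrac12d^2+o(1+d).$$

Since $w(t)\to v$, we also have $h(t)=-\frac1t\int_0^t\dot w(s)\,ds$.

If $d(t)$ has a finite limit $d_0$, it follows that $h(t)\to d_0^2/2$. This contradicts both conditions in (4).

Otherwise $d(t)$ increases to infinity as $t\downarrow0$. For small $t$ and $0<s\le t$, we then have $-\dot w(s)\ge d(s)^2/3\ge d(t)^2/3$. Hence $h(t)\ge d(t)^2/3$, and again both conditions in (4) fail. □

As a first consequence, an exact penalty can replace the constraint qualifications of Lemma 1.

**Lemma 3.** *Let $(x^k,\bar Y^k,\rho_k)$ be accurate, with $x^k\to\bar x\in\mathcal F$. If (NSDP) admits an exact penalty at $\bar x$, then $\{Y^k\}$ is bounded.*

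*Proof.* Let $\Phi:=\frac12\|R\|^2$ and $v:=f(\bar x)$. As in Lemma 1, the vectors $\rho_k\nabla\Phi(x^k)=\rho_kDF(x^k)^*R(x^k)$ are bounded. Following [5], we deduce from (D5) that $\rho_k\Phi(x^k)\le C\rho_k^{1-1/\vartheta}\to0$. Taking $W'=R(x^k)$ in (2) gives $\limsup v_k\le v$.

By (1), the vector $W^k:=(Y^k-\bar Y^k)/\rho_k$ satisfies $\|R(x^k)\|\le\|W^k\|$. The exact penalty property and (2) yield, for large $k$,

$$v_k\ge v-(c+\|\bar Y^k\|)\|W^k\|+\frac{\rho_k}2\|W^k\|^2\ge v-\frac{(c+\|\bar Y^k\|)^2}{2\rho_k}.$$

Thus $\rho_k(v-v_k)$ is bounded above, and Lemma 2(a) shows that $\{d_k\}$ is bounded. □

We now study the possible limits of $Y^k$.

**Definition 3.** Let $B$ be a closed ball and $Z\in\mathbb Y$. We denote by $\Gamma_B(Z)$ the set of all $Y\in\mathbb Y$ for which there is an accurate sequence with $x^k\in B$, $\bar Y^k\to Z$ and $Y^k\to Y$.

For $t>0$, consider the definable function

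$$e(Z,Y,t):=\min_{x\in B,\ \|Z'-Z\|\le1}\Big\{\|Z'-Z\|+\|Y_{1/t}(x,Z')-Y\|+\tfrac1t\|\nabla_x\mathcal L_{1/t}(x,Z')\|\Big\}. \tag{5}$$

By (D3), it has a limit in $[0,\infty]$ as $t\downarrow0$. This limit is zero exactly when $Y\in\Gamma_B(Z)$. In particular, the graph of $\Gamma_B$ is definable.

The key property of this graph is the following orthogonality relation. It is analogous to the isotropy of limits of conormal sets in subanalytic geometry [18, Chapter VIII].

**Proposition 1.** *Let $s\mapsto(Z(s),Y(s))$ be a definable $C^1$ curve on an open interval $J$, with $Y(s)\in\Gamma_B(Z(s))$. Then*

$$\langle Y(s)-Z(s),\dot Y(s)\rangle=0\quad\text{for all } s\in J.$$

*Proof.* It suffices to prove the identity on some open interval $I\subset J$. Indeed, the same argument then applies to every open subinterval of $J$, and continuity gives the result.

Let $e(s,t):=e(Z(s),Y(s),t)$, and let $(x(s,t),Z'(s,t))$ be a definable choice of minimizer in (5). Apply (D4) to $e$ and to the coordinates of $x$ and $Z'$, obtaining a rectangle $I\times(0,t_0)$. Fix $a<b$ in $I$.

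The function $e$ is monotone in $t$ on the rectangle, so Dini's theorem gives $e(\cdot,t)\to0$ uniformly on $[a,b]$. The coordinates of $x$ and $Z'$ are monotone in $s$ and bounded on $[a,b]\times(0,t_0)$. Therefore

$$\int_a^b\big(\|\partial_sx\|+\|\partial_sZ'\|\big)\,ds\le C\quad\text{for all } t\in(0,t_0). \tag{6}$$

Set $w(s,t):=\mathcal L_{1/t}(x(s,t),Z'(s,t))$ and $P(s):=Y(s)-Z(s)$. By (3), as $t\downarrow0$,

$$\begin{aligned}
\frac{w(b,t)-w(a,t)}t&=\int_a^b\Big(\big\langle\tfrac1t\nabla_x\mathcal L,\partial_sx\big\rangle+\big\langle Y_{1/t}(x,Z')-Z',\partial_sZ'\big\rangle\Big)ds\\
&=\int_a^b\langle P,\partial_sZ'\rangle\,ds+o(1)\\
&=\int_a^b\langle P,\dot Z\rangle\,ds+o(1).
\end{aligned} \tag{7}$$

The second equality uses (6) and the uniform convergence of $e$. The third follows by integration by parts, because $P$ is $C^1$ and $Z'(\cdot,t)\to Z$ uniformly.

The function $w(a,\cdot)$ is definable and bounded near $0$, so it has a finite limit $v$. By (7), $w(b,\cdot)$ has the same limit. Lemma 2(b), applied at $s=a$ and at $s=b$ along any sequence $t_k\downarrow0$, gives $(v-w(s,t))/t\to\frac12\|P(s)\|^2$. Hence

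$$\tfrac12\|P(a)\|^2-\tfrac12\|P(b)\|^2=\int_a^b\langle P,\dot Z\rangle\,ds.$$

Differentiating with respect to $b$ gives $\langle P,\dot P+\dot Z\rangle=0$ on $I$, which is the claim. □

**Theorem 1.** *Under Assumption A, there is a set $\mathcal E\subset\mathbb Y$ of Lebesgue measure zero, depending only on $f$, $H$ and $G$, such that the following holds for every closed ball $B$ with center $0$ and integer radius.*

*(a) For every $Z\in\mathbb Y$, the set $\{\|Y-Z\|:Y\in\Gamma_B(Z)\}$ is finite.*

*(b) If $Z\notin\mathcal E$, distinct points of $\Gamma_B(Z)$ have distinct distances to $Z$. In particular, $\Gamma_B(Z)$ is finite.*

*Proof.* (a) If this definable set were infinite, it would contain an interval. By (D2) and (D4), there would be a definable $C^1$ curve $Y(s)\in\Gamma_B(Z)$ with $\|Y(s)-Z\|=s>0$. Differentiating gives $\langle Y(s)-Z,\dot Y(s)\rangle=s$, contrary to Proposition 1.

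(b) Let $\mathcal E_B$ be the definable set of all $Z$ such that $\Gamma_B(Z)$ contains two distinct points at the same distance from $Z$. Suppose that it has nonempty interior. By (D2) and (D4), on some open ball there are definable $C^1$ selections $Y_1(Z)\ne Y_2(Z)$ of $\Gamma_B(Z)$ with

$$g(Z):=\tfrac12\|Y_1(Z)-Z\|^2=\tfrac12\|Y_2(Z)-Z\|^2.$$

Proposition 1, applied along line segments, gives $DY_i(Z)^*(Y_i(Z)-Z)=0$. Therefore $\nabla g(Z)=Z-Y_i(Z)$ for both $i=1$ and $i=2$, a contradiction.

By (D1), $\mathcal E_B$ has measure zero. We take $\mathcal E$ to be the union of the countably many sets $\mathcal E_B$. □

Recovering a point from the gradient of a squared distance, as in (b), is the classical route to generic uniqueness of farthest points; see [7].

*Remark 1.* Suppose that the data are polynomials with rational coefficients. By quantifier elimination, each $\mathcal E_B$ lies in the zero set of a nonzero polynomial with rational coefficients. Hence $Z\notin\mathcal E$ whenever its entries on and above the diagonals are algebraically independent over $\mathbb Q$.

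## 4 An augmented Lagrangian method with convergent multipliers

Theorem 1 leaves finitely many candidates for the dual limit. It remains to prevent the estimates from jumping between them, for which we use an elementary observation.

**Lemma 4.** *Let $\{\alpha_k\}\subset[0,\infty)$ satisfy $\liminf(\alpha_{k+1}-\alpha_k)\ge0$. If it has only finitely many accumulation points in $\mathbb R$, then it has a limit in $[0,\infty]$.*

*Proof.* Suppose that $\liminf\alpha_k<c<\limsup\alpha_k$. There are infinitely many $k$ with $\alpha_k\ge c>\alpha_{k+1}$, and along them $\alpha_{k+1}\to c$. Every such $c$ is thus an accumulation point, which contradicts finiteness. □

The next result does not refer to any particular update rule.

**Theorem 2.** *Let Assumption A hold, and let $(x^k,\bar Y^k,\rho_k)$ be accurate with $\bar Y^k\to Z$. Suppose that one of the following holds:*

*(i) $\liminf(d_{k+1}-d_k)\ge0$;*

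*(ii) $\rho_{k+1}/\rho_k\to1$, and $\mathcal L_{\rho_k}(x^k,\bar Y^k)\le\mathcal L_{\rho_k}(x^{k-1},\bar Y^k)$ for all large $k$.*

*Then $\{d_k\}$ has a limit in $[0,\infty]$. If this limit is finite and $Z\notin\mathcal E$, then $\{Y^k\}$ converges to some $Y^*$, and there is $\eta>0$ such that*

$$\|Y^k-Y^*\|\le C\Big(\frac1{\rho_k}+\|\bar Y^k-Z\|+\rho_k\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar Y^k)\|\Big)^\eta. \tag{8}$$

*Proof.* Let $B$ be a ball as in Theorem 1 that contains $\{x^k\}$. Every accumulation point of $\{Y^k\}$ lies in $\Gamma_B(Z)$. By Theorem 1(a), $\{d_k\}$ has finitely many accumulation points in $\mathbb R$. Under (i), its limit exists by Lemma 4.

*Existence of the limit under (ii).* We may assume that $\{d_k\}$ is bounded on an infinite index set $K$, since otherwise $d_k\to\infty$. Shrinking $K$, we may also assume that $v_k\to v\in\mathbb R$ on $K$. Define $h_k:=\rho_k(v-v_k)$ and $b_k:=h_k+2$ for all $k$.

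By Lemma 2(b), $\{b_k\}$ is bounded and eventually positive on $K$. The set $K':=\{k:b_k\ge0\}$ is therefore infinite, and $\limsup_{k\in K'}v_k\le v$. Lemma 2(a) gives $d_k^2\le3(1+h_k)$ for all large $k\in K'$. For these indices,

$$b_k\ge1,\qquad|h_k|\le b_k,\qquad d_k^2\le3b_k,\qquad d_k\le2b_k. \tag{9}$$

By (1), $W^k:=(Y^k-\bar Y^k)/\rho_k$ is admissible in the minimum in (2) at $x^k$. Together with the descent condition, this gives

$$v_{k+1}\le\mathcal L_{\rho_{k+1}}(x^k,\bar Y^{k+1})\le v_k+\langle\bar Y^{k+1}-\bar Y^k,W^k\rangle+\frac{\rho_{k+1}-\rho_k}2\|W^k\|^2.$$

With $\gamma_k:=\rho_{k+1}/\rho_k$, we obtain

$$h_{k+1}\ge\gamma_k\Big(h_k-\|\bar Y^{k+1}-\bar Y^k\|\,d_k-\tfrac12|\gamma_k-1|\,d_k^2\Big).$$

We have $\gamma_k\to1$ and $\bar Y^{k+1}-\bar Y^k\to0$. By (9), there is a sequence $\delta_k\to0$ such that

$$b_{k+1}\ge(1-\delta_k)b_k\quad\text{for all large } k\in K'. \tag{10}$$

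In particular $k+1\in K'$. By induction, (9) and (10) hold for all large $k$.

Suppose that $\{b_k\}$ converges to a real number along some subsequence. Along it, $v_k\to v$, and $d_k$ is bounded by (9). Lemma 2(b) then gives

$$b_k-2-\tfrac12d_k^2\to0 \tag{11}$$

along that subsequence. Hence $\{b_k\}$ has only finitely many accumulation points in $\mathbb R$.

By (10), Lemma 4 applies to a tail of $\{\log b_k\}$. Thus $\{b_k\}$ has a limit, which is finite because $\{b_k\}$ is bounded on $K$. Now (11) holds along the whole sequence, so $\{d_k\}$ converges.

*Convergence of $\{Y^k\}$.* Suppose that $\lim d_k<\infty$ and $Z\notin\mathcal E$. The sequence $\{Y^k\}$ is bounded, and its accumulation points lie in $\Gamma_B(Z)$ at a common distance from $Z$. By Theorem 1(b), there is only one, say $Y^*$.

*The rate.* Choose $r>0$ such that $Y^*$ is the only point of $\Gamma_B(Z)$ with $\|Y-Y^*\|\le r$. Let $\mu(t)$ be the supremum of $\|Y_\rho(x,Z')-Y^*\|$ over all $x\in B$, $Z'\in\mathbb Y$ and $\rho>0$ such that

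$$\|Y_\rho(x,Z')-Y^*\|\le r,\qquad\frac1\rho+\|Z'-Z\|+\rho\|\nabla_x\mathcal L_\rho(x,Z')\|\le t.$$

The function $\mu$ is definable. By compactness and Definition 3, $\mu(t)\to0$ as $t\downarrow0$. Hence $\mu(t)=O(t^\eta)$ by (D3), which proves (8). □

We now give a method that enforces (i) or (ii) whenever its penalty parameter tends to infinity. As in [22], the safeguarding set is

$$\mathcal S:=\{(\Lambda,\Omega):\Lambda_{\min}\preceq\Lambda\preceq\Lambda_{\max},\ 0\preceq\Omega\preceq\Omega_{\max}\}.$$

We take $\Lambda_{\min}\prec\Lambda_{\max}$ and $\Omega_{\max}\succ0$, so that $\mathcal S$ has positive measure.

---

**Algorithm 1** Augmented Lagrangian method with contracting safeguards

**Step 0 (Initialization).** Choose $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, a threshold $\bar\rho>1$, and positive tolerances $\varepsilon_k\to0$. Choose $x^0\in\mathbb R^n$ and $Z\in\mathcal S$. Set $\bar Y^1:=Z$ and $k:=1$. Throughout, let

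$$\theta_k:=\min\{1,\bar\rho/\rho_k\},\qquad\mathcal S_k:=Z+\theta_k(\mathcal S-Z).$$

**Step 1 (Subproblem).** Find $x^k$ such that

$$\mathcal L_{\rho_k}(x^k,\bar Y^k)\le\mathcal L_{\rho_k}(x^{k-1},\bar Y^k),\qquad\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar Y^k)\|\le\theta_k\varepsilon_k.$$

Writing $\bar Y^k=(\bar\Lambda^k,\bar\Omega^k)$, set

$$Y^k=(\Lambda^k,\Omega^k):=Y_{\rho_k}(x^k,\bar Y^k),\qquad d_k:=\|Y^k-\bar Y^k\|,$$

$$\nu_k:=\max\{\|H(x^k)\|,\ \|\Omega^k-\bar\Omega^k\|/\rho_k\}.$$

**Step 2 (Penalty parameter).** Let $p_k$ be the number of penalty increases made so far. Let $q_k$ be the number of indices $2\le i\le k$ with $\rho_i>\bar\rho$ and $d_i<d_{i-1}-1/\log\rho_i$.

If $k=1$ or $\nu_k\le\tau\nu_{k-1}$, set $\rho_{k+1}:=\rho_k$. Otherwise set

$$\rho_{k+1}:=\gamma^{1/(1+\min\{p_k,q_k\})}\rho_k.$$

**Step 3 (Multipliers).** Set $\bar Y^{k+1}:=\operatorname{proj}_{\mathcal S_{k+1}}(Y^k)$, increase $k$ by one, and go to Step 1.

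---

*Remark 2.*

i) The *standard method*, namely Algorithm 1 of [22], corresponds to $\theta_k\equiv1$ and $q_k\equiv0$, with no descent requirement. Apart from that requirement, the two methods coincide as long as $\rho_k\le\bar\rho$, and $\bar\rho$ is arbitrary.

ii) Any monotone solver started at $x^{k-1}$ meets the descent requirement. The point $x^k$ need not be a local minimizer. If the subproblem is bounded below, a suitable $x^k$ exists by Ekeland's principle.

iii) Since $\mathcal S_k\subset\mathcal S$, Lemma 1 applies. The boundedness results of [22] are therefore retained for every $Z$ and for data that are merely $C^1$.

iv) The modification has a cost. Once $\mathcal S_k$ contains no Lagrange multiplier, a bounded run must drive the penalty parameter to infinity.

We can now state the main result.

**Theorem 3.** *Let Assumption A hold, and let $Z\in\mathcal S\setminus\mathcal E$, where $\mathcal E$ is the null set of Theorem 1. Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1.*

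*(a) Either the dual sequence $\{(\Lambda^k,\Omega^k)\}$ converges, or $\|(\Lambda^k,\Omega^k)\|\to\infty$.*

*(b) If quasinormality holds at some feasible accumulation point $\bar x$ of $\{x^k\}$, then the whole dual sequence converges. The same is true if relaxed quasinormality or a local error bound holds at $\bar x$, or if (NSDP) admits an exact penalty at $\bar x$.*

*(c) If the dual sequence converges to $Y^*$, then every accumulation point of $\{x^k\}$ is a KKT point with Lagrange multiplier $Y^*$.*

*(d) If the dual sequence converges to $Y^*\neq Z$ and $\varepsilon_k\to0$ R-linearly, then $(\Lambda^k,\Omega^k)\to Y^*$ R-linearly.*

*Proof.* Since $\Lambda^k-\bar\Lambda^k=\rho_kH(x^k)$, we have $\rho_k\nu_k\le d_k\le\sqrt2\rho_k\nu_k$. We distinguish two cases.

*Case 1: the penalty parameter is increased finitely many times.* Then $\nu_k\le C\tau^k$, and hence $d_k\le C\tau^k$. For large $k$ we have $\bar Y^k\in\mathcal S_k=\mathcal S_{k+1}$, so nonexpansiveness of the projection gives $\|\bar Y^{k+1}-\bar Y^k\|\le d_k$. Thus $\{\bar Y^k\}$ and $\{Y^k\}$ converge R-linearly to a common limit. This proves (a), (b) and (d) in this case.

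*Case 2: it is increased infinitely many times.* The $j$th increase multiplies it by at least $\gamma^{1/j}$, so $\rho_k\to\infty$. Moreover,

$$\|\bar Y^k-Z\|\le\frac{\bar\rho\operatorname{diam}\mathcal S}{\rho_k},\qquad\rho_k\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar Y^k)\|\le\bar\rho\,\varepsilon_k. \tag{12}$$

The sequence is therefore accurate, and $\bar Y^k\to Z$.

If $\{q_k\}$ is bounded, then $d_k\ge d_{k-1}-1/\log\rho_k$ for large $k$, and condition (i) of Theorem 2 holds. If $q_k\to\infty$, then $\rho_{k+1}/\rho_k\to1$, and condition (ii) holds. In either situation, Theorem 2 gives (a).

Under the assumptions of (b), Lemma 1 or Lemma 3 provides a bounded dual subsequence. So (b) follows from (a).

To prove (d), note that $\rho_k\le\rho_1\gamma^{k-1}$. R-linear convergence of $\varepsilon_k$ thus implies $\varepsilon_k\le C\rho_k^{-\beta}$ for some $\beta>0$. By (8) and (12), there is $\eta'>0$ with

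$$\|Y^k-Y^*\|+\|\bar Y^k-Z\|\le C\rho_k^{-\eta'}. \tag{13}$$

Since $\rho_{k-1}\ge\rho_k/\gamma$, we get $|d_k-d_{k-1}|\le C\rho_k^{-\eta'}<1/\log\rho_k$ for large $k$. Hence $\{q_k\}$ is bounded by some $Q$, and each increase multiplies the penalty parameter by at least $\gamma^{1/(1+Q)}$.

Because $Y^*\ne Z$, the sequence $\{\rho_k\nu_k\}$ has a positive limit. For large $k$, the equality $\rho_k=\rho_{k-1}$ therefore forces $\nu_k>\tau\nu_{k-1}$. So an increase eventually occurs at least every second iteration. Thus $\rho_k$ grows geometrically, and (13) gives (d).

*Proof of (c).* In both cases, $W^k=(Y^k-\bar Y^k)/\rho_k\to0$ and $\nabla f(x^k)+DF(x^k)^*Y^k\to0$. Passing to the limit in this relation and in (1), along any convergent subsequence of $\{x^k\}$, gives feasibility and the KKT conditions with multiplier $Y^*$. □

*Remark 3.* If $Z$ is drawn uniformly from $\mathcal S$, then $Z\notin\mathcal E$ with probability one. The problem itself is not perturbed. The set $\mathcal E$ does not depend on the subproblem solver, the starting point or the other parameters.

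The exact penalty assumption in (b) covers problems without an error bound, such as minimizing $-x^2$ subject to $x^2\le0$.

## 5 The role of the modifications

The first example is a semidefinite relative of Anitescu's example [6], in which quadratic growth holds although no single multiplier certifies it.

**Example 1.** For $x=(u,s)\in\mathbb R^2\times\mathbb R$, consider

$$\min\ s\quad\text{s.t.}\quad G(u,s):=uu^\top-\big(\tfrac34\|u\|^2+s\big)I\preceq0.$$

The feasible set is $\{s\ge\|u\|^2/4\}$, so $\bar x=0$ is the unique solution. Since $\partial_sG=-I$, Robinson's condition holds, and hence so does quasinormality. The set of multipliers is

$$\mathcal M=\{\Omega\succeq0:\operatorname{tr}\Omega=1\}.$$

For every $\Omega\in\mathcal M$, the Hessian $2\Omega-\frac32I$ of the Lagrangian with respect to $u$ has a negative eigenvalue.

We first determine the stationary points of $\mathcal L_\rho(\cdot,Z')$ for $Z'\in\mathbb S^2$. With $\Omega=[Z'+\rho G(x)]_+$, stationarity means

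$$\operatorname{tr}\Omega=1,\qquad\Omega u=\tfrac34u.$$

At such a point $\langle\Omega,G(x)\rangle=-s$, so (2) gives

$$\mathcal L_\rho(x,Z')=-\frac{\|\Omega-Z'\|^2}{2\rho}. \tag{14}$$

If $u=0$, then $\Omega$ is the projection of $Z'$ onto $\mathcal M$. If $u\ne0$ and $e=u/\|u\|$, then

$$\Omega=\Omega(e):=\tfrac14I+\tfrac12ee^\top\succ0.$$

In this case $\Omega=Z'+\rho G(x)$. Hence $e$ is an eigenvector of $Z'$, and, with $e_\perp$ a unit vector orthogonal to $e$,

$$\rho\|u\|^2=\tfrac12-e^\top Z'e+e_\perp^\top Z'e_\perp. \tag{15}$$

Conversely, every unit eigenvector $e$ for which the right-hand side of (15) is positive gives a stationary point $x(e,Z',\rho)$. Its component $s$ is determined by $\operatorname{tr}(Z'+\rho G(x))=1$. These points tend to $0$ as $\rho\to\infty$, uniformly for bounded $Z'$.

Take $Y'=\frac12ee^\top$ and $Y'=2ee^\top$ in (2), where $e$ is a unit vector with $u=\|u\|e$. This gives $\mathcal L_\rho(x,Z')\ge\|u\|^2/8+|s|/2-C$, so global minimizers exist.

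The quantity $\|\Omega(e)-Z'\|^2+e^\top Z'e$ does not depend on $e$. Moreover, a farthest point from $Z'$ on the circle $\{\Omega(e)\}\subset\mathcal M$ is strictly farther than the projection of $Z'$ onto $\mathcal M$. By (14), the global minimizers are exactly the points $x(e,Z',\rho)$ with $e$ an eigenvector for the smallest eigenvalue of $Z'$.

(i) *With fixed safeguards, the dual sequence oscillates.* Apply the standard method with $\Omega_{\max}\succeq I$, any initial multiplier, and globally minimized subproblems. If $\Omega^k=\Omega(e)$, then $\bar\Omega^{k+1}=\Omega(e)$, whose smallest eigenvalue has eigenvector $e_\perp$. Thus

$$\Omega^{k+1}=\Omega(e_\perp)=I-\Omega^k,\qquad\|\Omega^{k+1}-\Omega^k\|=1/\sqrt2.$$

Since $\rho_k\nu_k=1/\sqrt2$ for $k\ge2$, we have $\rho_k\to\infty$ and $x^k\to0$, while the dual sequence has period two. This behavior does not depend on the penalty factors or the tolerances.

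In the remaining items we take $\Omega_{\max}=I$.

(ii) *Exceptional initial multipliers exist.* Apply Algorithm 1 with $Z=\frac12I$ and globally minimized subproblems. The projection onto $\mathcal S_k$ clips eigenvalues to $[\frac{1-\theta_k}2,\frac{1+\theta_k}2]$. It preserves the eigenvectors of $\Omega(e)$ and the strict order of its eigenvalues. Hence $\Omega^{k+1}=I-\Omega^k$ again.

(iii) *A fixed penalty factor does not suffice.* Fix $\gamma>1$. We claim that there is an open neighborhood $\mathcal N$ of $\frac12I$ such that

$$\mathcal L_{\gamma\rho}\big(x(e'',Z'',\gamma\rho),Z''\big)<\mathcal L_{\gamma\rho}\big(x(e',Z',\rho),Z''\big) \tag{16}$$

for all $\rho>0$, all $Z',Z''\in\mathcal N$, and all unit eigenvectors $e'$ of $Z'$ and $e''$ of $Z''$.

The scaling $(u,s)\mapsto(\sqrt\rho\,u,\rho s)$ reduces the claim to $\rho=1$. For $Z'=Z''=\frac12I$, the point on the left is a global minimizer, while the point on the right is not stationary, by (15). The claim follows by continuity and compactness of the unit circle. Shrinking $\mathcal N$, we also have $\|\Omega(e)-Z'\|\ge1/4$ for all $Z'\in\mathcal N$ and all unit vectors $e$.

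Take any $Z\in\mathcal N$, and take $\rho_1$ so large that $\mathcal S_1\subset\mathcal N$. Run Algorithm 1 with the factor in Step 2 fixed at $\gamma$, choosing stationary points with $u\neq0$. Then $d_k\ge1/4$, so there are infinitely many penalty increases.

After each increase, (16) allows Step 1 to use either of two orthogonal eigenvectors. The resulting estimates are $1/\sqrt2$ apart, so one of them is at distance at least $1/(2\sqrt2)$ from the previous estimate. Choose that one, and take global minimizers at the other iterations. The dual sequence does not converge.

(iv) *Descent is needed.* Without the descent requirement, the choice made in (iii) is available at every iteration, whatever the penalty factors are.

The second example shows that the subproblem error $o(1/\rho_k)$ cannot be relaxed to $O(1/\rho_k)$.

**Example 2.** Minimize $-x_1x_2$ subject to $H(x):=x_2=0$. Quasinormality holds at every feasible point, and

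$$\mathcal L_\rho(x,Z')=x_2(Z'-x_1)+\tfrac\rho2x_2^2.$$

Fix any $Z\in\mathcal S$ and $c>0$. Let $x^0=(Z+c,0)$ and, with Steps 2 and 3 unchanged, define

$$x_1^k:=Z+(-1)^kc,\qquad x_2^k:=(x_1^k-\bar\Lambda^k)/\rho_k.$$

Then $\Lambda^k=x_1^k$ does not converge.

The number $\bar\Lambda^k$ lies between $Z$ and $x_1^{k-1}$, so

$$|x_1^{k-1}-\bar\Lambda^k|\le c\le|x_1^k-\bar\Lambda^k|\le2c.$$

It follows that

$$\mathcal L_{\rho_k}(x^k,\bar\Lambda^k)=-\frac{(x_1^k-\bar\Lambda^k)^2}{2\rho_k}\le-\frac{(x_1^{k-1}-\bar\Lambda^k)^2}{2\rho_k}\le\mathcal L_{\rho_k}(x^{k-1},\bar\Lambda^k),$$

so the descent requirement holds. Finally, $\rho_k\nu_k\ge c$ forces $\rho_k\to\infty$, and the subproblem error is $|x_2^k|\le2c/\rho_k$.

## 6 Conclusions

Quasinormality bounds the multiplier estimates of the standard augmented Lagrangian method, but even Robinson's condition does not make them converge. For subanalytic problems we have given a variant for which one bounded dual subsequence implies convergence of the entire dual sequence. The result holds for almost every initial multiplier, provided the primal iterates are bounded. In this setting, the constraint qualifications used in [2, 22] to obtain boundedness yield convergence, and a single multiplier serves all primal accumulation points.

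We make no claim about convergence of the primal sequence, and the exponent in (8) is not explicit. Estimating this exponent for polynomial data is a natural next step.
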